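# Minimax Regret of Limit Order Book Trade Execution With Bounded Price Moves: Three Regimes and the Exponent 5/4

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the trade execution model of Akbarzadeh, Tekin and van der Schaar, shares are sold over $L$ time slots per round under per-slot caps, and the price is an unknown, exogenous, time-homogeneous Markov chain. Bounded regret is achievable in each fixed market. We determine what is achievable uniformly over markets, assuming that the caps are within a constant factor of each other and that the price rises by at most $u$ and falls by at most $v$ ticks per slot. Fix $u,v\ge1$ and consider $R\ge L$ rounds. Up to factors logarithmic in $L$ and $R$, the minimax regret in ticks per share is $L\sqrt R$ if $(u-1)(v-1)=0$, $L^{5/4}\sqrt R$ if $(u-1)(v-1)\in\{1,2\}$, and $L^{3/2}\sqrt R$ otherwise. The main lower bound uses a two-tick market that hides about $\sqrt L$ separate decisions in the holding times of its states. The matching upper bound follows from an estimate on round trips of nonreversible chains. One algorithm attains all three rates and also has bounded regret in each fixed market.**

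***Index Terms*—Limit order book, Markov decision process, online learning, minimax regret, lower bound.**

## I. Introduction

A TRADER who must sell a block of shares by a deadline repeatedly chooses between taking the current bid and waiting. Akbarzadeh, Tekin and van der Schaar [1] study how this choice can be learned. Their market state is the displacement of the bid since the start of the round, and it follows a Markov chain that the trader cannot influence. They prove that a greedy algorithm, GLOBE, has bounded regret. The bound grows as the smallest visiting probability or the smallest suboptimality gap decreases, and both can be arbitrarily small. It therefore leaves open what can be guaranteed to a trader who does not know these quantities.

General results on exogenous Markov decision processes (MDPs) suggest a regret of $\sqrt{|\mathcal M|R}$ times the price range, where $\mathcal M$ is the set of market states. If the price moves a bounded number of ticks in each of $L$ slots, both $|\mathcal M|$ and the range can be of order $L$. This suggests the rate $L^{3/2}\sqrt R$.

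However, the state in [1] is the price itself. A state is costly to learn when it is seldom visited and the price can move far from it in either direction. The routes that carry the price up and down must then pass many such states without touching them, and all of this must fit on the integer line. Whether it fits depends on the largest rise $u$ and the largest fall $v$. We show that, for comparable caps, fixed $u,v$ and $R\ge L$, the minimax regret is

$$
\begin{cases}
L\sqrt R & \text{if } \min(u,v)=1,\\
L^{5/4}\sqrt R & \text{if } (u,v)\in\{(2,2),(2,3),(3,2)\},\\
L^{3/2}\sqrt R & \text{otherwise,}
\end{cases}
$$

up to factors logarithmic in $L$ and $R$. Under these assumptions, our contributions are as follows.

- We construct markets with moves of at most two ticks in which every algorithm has regret $\Omega(L^{5/4}\sqrt R/(\log R)^{1/4})$. With $(u,v)=(3,3)$ or $(4,2)$, we obtain $\Omega(L^{3/2}\sqrt R)$.
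- We show that the exponent $5/4$ is exact. In that regime, the price needs roughly $K^2$ slots to pass $K$ states in both directions without touching them.
- We give one algorithm that attains all three rates with $O(L^2)$ operations per round.

Section II discusses related work. Section III formulates the problem, and Section IV recalls the optimal policy. Section V presents the algorithm, Section VI gives the lower and upper bounds, and Section VII concludes.

## II. Related Work

### A. Limit Order Book

The closest work is [1], whose model and optimal policy we use. Its caps come from the Almgren–Chriss (AC) schedule [2], and it contains no lower bound. Zhang et al. [3] give lower bounds for learning execution policies from offline data with general contexts. Christensen et al. [4] obtain minimax rates for stopping a diffusion with unknown drift. Our question, how the rate depends on the size of the price moves, is different from those studied in these works.

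### B. Reinforcement Learning

Maran et al. [5] consider MDPs with $S$ exogenous Markov states, horizon $L$ and rewards in $[0,1]$. They prove regret $\tilde O(L^2\sqrt{SR}+L^3S^2)$ and a lower bound $\Omega(\sqrt{SR})$ over that whole class. In our problem, booking revenue as the remaining fraction of inventory times the price change gives rewards of order one and $S=O(L)$. Table I shows the resulting comparison. Wan et al. [6] find minimax rates for independent exogenous inputs, and Liang et al. [7] analyze pure exploitation with function approximation.

The geometry of the transitions is known to matter elsewhere. Anselmi et al. [8] remove the dependence on the number of states for a class of controlled birth-and-death processes. Cheikhi and Russo [9] relate the accuracy of value estimates to the way trajectories meet.

**TABLE I.** Regret bounds for comparable caps, fixed $u,v$ and $R\ge L$

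| | Upper bound | Lower bound in this model |
|---|---|---|
| [1] | Finite, depends on the market | None |
| [5] | $\tilde O(L^{5/2}\sqrt R+L^5)$ | None |
| This work | $\tilde O(L^a\sqrt R)$, $a\in\{1,\frac54,\frac32\}$ | $\tilde\Omega(L^a\sqrt R)$ |

Several of our tools are standard. The algorithm uses first-visit Monte Carlo samples [10], Lemma 4 is in the spirit of small-loss bounds [11], and Lemma 2 is Assouad's method [12]. Lemma 5 adapts Mathieu's extension of the Carne–Varopoulos bound [13], which combines cycle decompositions with the exponential weights of [14]. Mathieu assumes cycles of bounded length, whereas we bound the variation of the weight along each cycle.

## III. Problem Formulation

### A. Notation

Rounds are indexed by $\rho$ and slots by $l\in\{1,\dots,L\}$, where $L\ge3$. We write $x^\pm=\max(\pm x,0)$. Unless called absolute, the positive constants $c,C$ may depend on the parameters $u,v,\beta$ defined below, and on nothing else.

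### B. States

In each round, the market states $M^\rho_1=0,M^\rho_2,\dots,M^\rho_L$ form a Markov chain on the integers with time-homogeneous transition matrix $P$. Rounds are independent, and trading does not affect the chain. The bid in slot $l$ is the opening bid plus $\sigma M_l^\rho$. We call $\sigma$ a *tick* and $P$ a *market*.

*Assumption 1:* For integers $u,v\ge1$, $P(x,y)=0$ unless $-v\le y-x\le u$.

Only states within $D:=L\max(u,v)$ of zero can occur. We may therefore regard $P$ either as a finite matrix, as in [1], or as a matrix on $\mathbb Z$ whose unspecified rows are absorbing. We write $(Y_t)_{t\ge0}$ for a generic copy of the chain, and $\mathbb P_x,\mathbb E_x$ when $Y_0=x$.

### C. Actions and Cost

The trader starts each round with $W$ shares and has caps $A_l$ with $\sum_{l=1}^LA_l=W$. It sells $a_l^\rho\in[0,A_l]$ shares in slot $l<L$, and the remainder in slot $L$. Let $w_l=A_l/W$.

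*Assumption 2:* For some $\beta\ge1$ and all $l$, $1/(\beta L)\le w_l\le\beta/L$.

The AC caps are proportional to $\cosh(\kappa(L-l+\frac12))$, so they satisfy this assumption with $\beta=\cosh(\kappa L)$. Our results hold equally when caps and actions are integers.

We keep the trade vector of [1], consisting of $W$, $\sigma$, the reference price $p_r$ and the opening spread, fixed across rounds. The implementation shortfall is then a constant minus $(\sigma/p_r)\sum_l a^\rho_lM^\rho_l/W$. We measure it in units of $\sigma/p_r$, that is, in ticks per share.

### D. Learning and the Regret

An algorithm may randomize and may use all prices observed so far, including those of the current round. Its regret $\mathrm{Reg}(R)$ is its expected cost over $R$ rounds minus that of an optimal trader who knows $P$. The minimax regret is

$$\mathcal R_{u,v}(L,R):=\inf_{\text{algorithms}}\ \sup_{P\text{ satisfying Assumption 1}}\mathrm{Reg}(R).$$

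## IV. Form of the Optimal Policy

Define the $k$-step drift $d_k(x):=\mathbb E_x[Y_k]-x$, and let $\varphi^\rho_l:=a^\rho_l/A_l$. The following lemma restates [1, Theorem 1] in terms of regret.

*Lemma 1:* It is optimal to sell $A_l$ in slot $l<L$ if $d_{L-l}(M_l)\le0$, and to sell nothing otherwise. Moreover,

$$
\mathrm{Reg}(R)=\sum_{\rho=1}^R\sum_{l<L}w_l\,\mathbb E\big[\varphi_l^\rho\, d_{L-l}(M^\rho_l)^++(1-\varphi^\rho_l)\,d_{L-l}(M^\rho_l)^-\big].\tag{1}
$$

*Proof:* We have $\sum_l a_lM_l/W=M_L-\sum_{l<L}w_l\varphi_l(M_L-M_l)$. Given the observations up to slot $l$, the mean of $M_L-M_l$ is $d_{L-l}(M_l)$. Since the caps sum to $W$, every choice of the $\varphi_l$ is feasible, so the terms can be optimized separately. ■

Formula (1) is invariant under $M\mapsto-M$, $\varphi\mapsto1-\varphi$. Hence $\mathcal R_{u,v}=\mathcal R_{v,u}$. Also, $\mathcal R_{u,v}$ is nondecreasing in $u$ and in $v$.

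## V. The Learning Algorithm

By Lemma 1, the trader needs only the signs of the drifts. Any round that visits $x$ by slot $l$ contains $L-l$ further steps, and so supplies an unbiased sample of $d_{L-l}(x)$. *Trend-Regularized EXecution* (TREX) adds these samples to one fictitious sample, in which the price continues away from its opening level.

**Algorithm 1: TREX**

1. For all $l<L$, set $S_l(x)=D$ if $x\ge0$ and $S_l(x)=-D$ if $x<0$.
2. In slot $l<L$ of each round, sell $A_l$ if $S_l(M_l)<0$, and nothing otherwise. Sell the remainder in slot $L$.
3. After the round, for each visited state $x$, let $j$ be the slot of its first visit. For all $l$ with $j\le l<L$, add $M_{j+L-l}-x$ to $S_l(x)$.

Because of the fictitious sample, TREX loses nothing at a state from which the price never turns back, however seldom that state is visited.

## VI. Regret Analysis

### A. Lower Bounds

Each construction hides one sign at each of $K$ states. For a sign vector $s$, let $s^z$ be $s$ with coordinate $z$ reversed.

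*Lemma 2:* Let $c',\eta>0$, let $\mathcal Z$ be a set of $K$ states, and let $\mathcal L_0$ be a set of at least $c'L$ slots below $L$. Suppose that markets $P^s$, $s\in\{\pm1\}^{\mathcal Z}$, satisfy the following for all $s$, $z\in\mathcal Z$ and $l\in\mathcal L_0$:

1. $s_z\,d^s_{L-l}(z)\ge c'\eta L$.
2. $\sum_\omega\min\{\mathbb P^s(\omega),\mathbb P^{s^z}(\omega)\}\ge c'/K$, where $\omega$ ranges over paths $(M_1,\dots,M_l)$ ending at $z$.
3. The Kullback–Leibler (KL) divergence between the laws of one round under $s$ and $s^z$ is at most $1/(2R)$.

Then every algorithm has regret at least $c'^3\eta LR/(4\beta)$ in one of these markets.

*Proof:* By Pinsker's inequality, the laws of the first $\rho-1$ rounds under $s$ and $s^z$ have common mass at least $1/2$. Hence the laws of the price history up to slot $l$ of round $\rho$ have common mass at least $c'/(2K)$ on $\{M^\rho_l=z\}$. Given this history, $\varphi^\rho_l$ has the same mean in both markets. By condition 1, the two conditional losses in (1) sum to at least $c'\eta L$. Thus, on average over $s$, each triple $(\rho,l,z)$ contributes at least $w_lc'^2\eta L/(4K)$. Summing proves the claim. ■

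We now describe the two-tick market. With moves of size two, separate upward and downward routes would use up every integer. The hidden states must instead lie beside a single route, on which the price forgets its direction. We therefore hide each sign in a holding time.

Let $T=\lfloor L/8\rfloor$, let $\alpha\le1/8$ be a small positive constant, and let $n\ge2/\alpha$ be even. Put

$$r=\lfloor\alpha n/2\rfloor,\qquad q=\frac{\alpha}{25n^2},\qquad t_0=\Big\lceil\frac{25n^2}{\alpha}\Big\rceil .$$

The market has four parts.

- **Traps** are the even $z$ with $|z|\le2r$. From $z$, the price moves to each of $z\pm1$ with probability $\theta_z/(2T)$, and otherwise stays.
- **The lane** consists of the odd $y\in[-n+3,5n-3]$. If $|y|<2r$, the price moves to each of $y\pm1$ with probability $q/2$ and to each of $y\pm2$ with probability $(1-q)/2$. From the two end states it moves outward by 2 with probability $2/5$, and otherwise inward by 2. From all other lane states it moves to each of $y\pm2$ with probability $1/2$.
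- **The upper excursion** is the deterministic path $5n-1,\,5n+1,\dots,5n+4T-1$, followed by $5n+4T-2,\,5n+4T-4,\dots,5n$. Its last state is absorbing.
- **The lower excursion** is the deterministic path $-n+1,\,-n-1,\dots,-n-2T+1$, followed by $-n-2T+2,\,-n-2T+4,\dots,-n$. Its last state is absorbing.

The remaining integers are unreachable and are ignored. From a trap, the lower excursion is more likely but the upper one lasts longer. The expected price thus first falls and then rises, and the exit rate $\theta_z$ decides which phase is likely to meet the deadline. The difficulty is to balance these effects at all traps and in many slots at once, although the price can pass from one trap to another.

*Lemma 3:* There are positive absolute constants $\theta_*$, $\delta\le\theta_*/4$, $c_0$ and $\alpha\le\min\{1/8,1/(4\theta_*)\}$ with the following property. If $t_0\le\alpha T$, there is a vector $\theta^0$ with entries in $[\theta_*-\delta,\theta_*+\delta]$ such that, for every $0<\eta\le\delta$ and every vector $s$ with entries in $\{-1,0,1\}$, the market with rates $\theta^0+\eta s$ satisfies

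$$
s_z\,d_k(z)\ge\tfrac34c_0\eta T-4Te^{-\lfloor T/t_0\rfloor}\tag{2}
$$

for all traps $z$ with $s_z\ne0$ and all $5T\le k\le6T$.

*Proof:* See Appendix A. ■

The last term in (2) is negligible when $n$ is somewhat smaller than $\sqrt L$. This determines the number of traps.

*Theorem 1:* Under Assumptions 1 and 2, for all $L\ge3$ and $R\ge1$,

$$\mathcal R_{u,v}(L,R)\ge cL\min\{R,\sqrt{K_*R}\},$$

where one may take

- (a) $K_*=1$ for all $u,v\ge1$;
- (b) $K_*=\sqrt{L/\log(2R)}$ if $(u-1)(v-1)\ge1$;
- (c) $K_*=L$ if $(u-1)(v-1)\ge3$.

These bounds hold even if the algorithm is told $R$ and which transitions have positive probability.

*Proof:* See Appendix B. ■

The hard market depends on $R$, so Theorem 1 is consistent with [1]. It bounds from below the constant in any bounded-regret guarantee for that market.

### B. Upper Bounds

The first lemma quantifies the effect of the fictitious sample.

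*Lemma 4:* Let $\xi_1,\dots,\xi_N$, $N\ge0$, be independent copies of a variable $\xi\in[-D,D]$ with $\mathbb E\xi=d$ and $\mathbb E\xi^-=m$. Then

$$|d|\;\mathbb P\Big(d\,\big(D+\textstyle\sum_i\xi_i\big)\le0\Big)\le13\sqrt{\frac{Dm}{N+1}}.$$

*Proof:* See Appendix C. ■

It remains to limit the states from which the price can turn back. We use the following round-trip estimate.

*Lemma 5:* Let $Q$ be a finite substochastic matrix and $F=\sum_{t=0}^LQ^t$. Let $\Theta$ be a real function on the states whose total variation around every simple directed cycle of $Q$ is at most 1. Then, for all states $x,y$ and $0<\lambda\le1$,

$$F(x,y)F(y,x)\le25\lambda^{-4}\exp\big(8\lambda^2L-2\lambda(\Theta(y)-\Theta(x))\big).$$

*Proof:* See Appendix D. ■

Give each state the weight

$$\nu(x):=\frac1L\sum_{t=0}^{L-1}P^t(x,x)\in(0,1],$$

and let the weight of a set be the sum of the weights of its elements. A trap has weight of order one. Call an interval $[a,b]$ *two-way* if both of the following hold. From some state at most $a$, the chain reaches $[b,\infty)$ within $L-1$ steps with probability at least $L^{-2}$. From some state at least $b$, it reaches $(-\infty,a]$ within $L-1$ steps with probability at least $L^{-2}$.

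*Lemma 6:* Under Assumption 1, every two-way interval has weight at most $B_L$, where $B_L=C\log L$ if $(u-1)(v-1)=0$, and $B_L=C\sqrt{L\log L}$ if $(u-1)(v-1)\in\{1,2\}$.

*Proof:* See Appendix E. ■

*Theorem 2:* Under Assumptions 1 and 2, for all $L\ge3$ and $R\ge1$, TREX satisfies

$$
\mathrm{Reg}(R)\le C\sqrt R\times
\begin{cases}
L\log L&\text{if }(u-1)(v-1)=0,\\
L^{5/4}(\log L)^{3/4}&\text{if }(u-1)(v-1)\in\{1,2\},\\
L^{3/2}&\text{if }(u-1)(v-1)\ge3.
\end{cases}
$$

In addition, $\sup_R\mathrm{Reg}(R)<\infty$ in each fixed market.

*Proof:* See Appendix F. ■

*Corollary 1:* Fix $u,v,\beta$, and let $L\to\infty$ with $R\ge L$ and $\log R=L^{o(1)}$. Then $\mathcal R_{u,v}(L,R)=L^{a+o(1)}\sqrt R$, where $a=1,\ 5/4,\ 3/2$ in the three respective cases of Theorem 2.

*Proof:* Combine Theorems 1 and 2, noting that $K_*\le R$. ■

## VII. Conclusion

For comparable caps and bounded price moves, we determined the minimax regret of the model in [1] up to logarithmic factors. Although order $L$ price levels can be reached in every case, the number that must effectively be learned is about $1$, $\sqrt L$ or $L$.

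Logarithmic gaps remain in the first two regimes. In particular, the exponent $5/4$ is not established for exponentially many rounds. We have also not shown whether GLOBE itself attains these rates, or treated the enlarged caps of its variant GLOBE+.

## Appendix A: Proof of Lemma 3

All $O(\cdot)$ constants in this appendix are absolute and independent of $\alpha$. Note that $1\le t_0\le\alpha T$.

*Step 1: The lane.* Let $\Phi(x)=x$ on the lane and the traps, $\Phi=5n$ on the upper excursion, and $\Phi=-n$ on the lower one. The transition probabilities make $\Phi(Y_t)$ a martingale. Define

$$f_k(x):=\mathbb E_x[Y_k-\Phi(Y_k)].$$

Then $f_{k+1}=Pf_k$ and $|f_k|\le4T$. On the lane and the traps, $f_k=d_k$. On the excursions, $f_k=0$ for $k\ge4T$.

Start on the lane, and let $\zeta$ be the first time off it. Each lane step changes $\Phi$ by at least 1, and $|\Phi|\le5n$. Optional stopping for $\Phi^2$ gives $\mathbb E\zeta\le25n^2$. Therefore

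$$
\mathbb P(Y_\zeta\text{ is a trap})\le q\,\mathbb E\zeta\le\alpha,\qquad\mathbb P(\zeta>t_0)\le\alpha.\tag{3}
$$

For a trap $z$, let $\bar f_k(z)=\frac12(f_k(z-1)+f_k(z+1))$. Start uniformly at $z\pm1$. Let $p_+$ and $p_-$ be the probabilities that $\zeta\le t_0$ and $Y_\zeta$ is on the upper or lower excursion, respectively. By (3), $p_++p_-=1+O(\alpha)$. Optional stopping at $\zeta\wedge t_0$, with $|z|\le\alpha n$, gives $5p_+-p_-=O(\alpha)$. Hence $p_+=\frac16+O(\alpha)$ and $p_-=\frac56+O(\alpha)$.

Let $\psi_a(\tau)=2(a-|\tau-a|)^+$. At $t$ steps after entering the upper or lower excursion, $Y-\Phi(Y)$ is within 1 of $T\psi_2(t/T)$ or $-T\psi_1(t/T)$, respectively. A delay of at most $t_0$ changes these values by $O(\alpha T)$. Thus, for all $k\ge0$ and all rate vectors,

$$
\bar f_k(z)=T\,\Psi(k/T)+O(\alpha T),\qquad\Psi:=\tfrac16\psi_2-\tfrac56\psi_1.\tag{4}
$$

*Step 2: An exact tie at one time.* The function $\Psi$ is negative on $(0,\frac53)$, positive on $(\frac53,4)$, and zero elsewhere. Its integral is $-\frac13$. Consequently

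$$G(\theta):=\int_0^4e^{\theta(\tau-5/3)}\Psi(\tau)\,d\tau$$

satisfies $G(0)<0$, $G'>0$ and $G(\theta)\to\infty$ as $\theta\to\infty$. Let $\theta_*>0$ be its zero. For $\tau\ge4$, set

$$H(\theta,\tau):=\int_0^\tau\theta e^{-\theta(\tau-t)}\Psi(t)\,dt=\theta e^{-\theta(\tau-5/3)}G(\theta).$$

At $\theta_*$ we have $H=0$ and $\partial_\theta H>0$. Choose $\delta\le\theta_*/4$ and $c_0>0$ so that $\partial_\theta H\ge2c_0$ for $|\theta-\theta_*|\le2\delta$ and $\tau\in[5,6]$. All rates below lie in this range. With $\alpha\le1/(4\theta_*)$, they satisfy $\theta_z/T\le1/2$.

Conditioning on the exit time from $z$ gives $f_k(z)=\Gamma_{z,k}(\theta_z)$, where

$$\Gamma_{z,k}(\theta):=\sum_{j=0}^{k-1}\frac\theta T\Big(1-\frac\theta T\Big)^{k-1-j}\bar f_j(z).$$

In this definition the numbers $\bar f_j(z)$ of the given market are held fixed, and only the scalar $\theta$ varies. Substitute (4) and compare the sum, and its derivative in $\theta$, with the corresponding integrals. The discretization errors are $O(1/T)=O(\alpha)$. Hence, for $5T\le k\le6T$ and $|\theta-\theta_*|\le2\delta$,

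$$\frac{\Gamma_{z,k}(\theta)}T=H(\theta,k/T)+O(\alpha),\qquad\frac{\Gamma'_{z,k}(\theta)}T=\partial_\theta H(\theta,k/T)+O(\alpha).$$

For small enough $\alpha$, every rate vector therefore satisfies

$$
\Gamma'_{z,k}\ge c_0T,\qquad\Gamma_{z,5T}(\theta_*-\delta)<0<\Gamma_{z,5T}(\theta_*+\delta).\tag{5}
$$

The Poincaré–Miranda theorem [15] states that a continuous map from a closed box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $i$, its $i$th component is negative on the lower $i$th face and positive on the upper one. Apply it to $(\theta_z)_z\mapsto(f_{5T}(z))_z$ on the box with sides $[\theta_*-\delta,\theta_*+\delta]$. By (5), there is a vector $\theta^0$ for which $f_{5T}(z)=0$ at every trap.

*Step 3: The tie persists.* Consider the market with rates $\theta^0$. For $4T\le k\le5T$, let

$$V_k:=\max\{|f_j(y)|:\ y\text{ on the lane},\ k\le j\le5T\}.$$

Take a trap $z$ and $k\le j\le5T$. The value $f_{5T}(z)=0$ equals $(1-\theta^0_z/T)^{5T-j}f_j(z)$ plus a combination of $\bar f_i(z)$, $j\le i<5T$, with nonnegative weights of sum at most 1. Hence $|f_j(z)|\le e^{4\theta_*}V_k$.

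Now take a lane state $y$ and $k+t_0\le j\le5T$. By the strong Markov property,

$$f_j(y)=\mathbb E_y\big[f_{j-(\zeta\wedge t_0)}(Y_{\zeta\wedge t_0})\big].$$

The excursions contribute nothing, since $j-t_0\ge4T$. By (3), for small enough $\alpha$,

$$V_{k+t_0}\le\alpha(e^{4\theta_*}+1)V_k\le V_k/e.$$

Thus $V_{5T}\le4Te^{-\lfloor T/t_0\rfloor}$. Since $f_{5T}$ vanishes off the lane and $P$ does not increase the supremum norm,

$$
\|f_k\|_\infty\le4Te^{-\lfloor T/t_0\rfloor}\quad\text{for all }k\ge5T.\tag{6}
$$

*Step 4: Perturbation.* Superscripts $0$ and $s$ refer to the rates $\theta^0$ and $\theta^0+\eta s$. Couple the two chains from a lane state. They can separate only after reaching a trap, which has probability at most $\alpha$. After that, each step separates them with probability at most $\eta/T$. Hence $|\bar f^s_j(z)-\bar f^0_j(z)|\le8T\cdot6\alpha\eta$ for $j\le6T$, and so

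$$\big|f_k^s(z)-\Gamma^0_{z,k}(\theta^0_z+\eta s_z)\big|\le48\alpha\eta T.$$

For $s_z\ne0$, (5) gives

$$s_z\big(\Gamma^0_{z,k}(\theta^0_z+\eta s_z)-f^0_k(z)\big)\ge c_0\eta T.$$

Taking $48\alpha\le c_0/4$ and using (6) proves (2). ■

## Appendix B: Proof of Theorem 1

In each part we verify conditions 1 and 2 of Lemma 2 with $K$ of order $K_*$, and bound the one-round divergence by $C\eta^2/K$. All constants in these verifications are absolute. We take

$$\eta=c_1\min\{1,\sqrt{K/R}\},$$

with $c_1\le\min\{\delta,1/2\}$ small enough for condition 3. Lemma 2 then gives the stated bound. Within each family, all markets have the same possible transitions.

### Part (a)

Let $q=1/(4L)$. From 0, the price moves to $\pm1$ with probability $q(1\pm\eta s)/2$, and otherwise stays. Once it has left 0, it moves outward by one tick per slot. Then

$$s\,d_k(0)=\eta\sum_{t=1}^kq(1-q)^{t-1}(k-t+1)\ge\tfrac38\eta qk^2.$$

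Take $\mathcal Z=\{0\}$ and $\mathcal L_0=\{l\le L/2\}$. The constant path has the same probability, at least $3/4$, for both signs. The divergence is at most $C\eta^2$.

### Part (b)

Use the two-tick market, with $n$ the largest even integer not exceeding $c_2\sqrt{L/\log(2R)}$. Here $c_2$ is a small absolute constant. By part (a), we may assume that $L/\log(2R)$ exceeds any given absolute constant, so that $n\ge2/\alpha$ and $L\le16T$.

Let $\mathcal Z$ be the set of nonzero traps, so $K=2r\in[\alpha n/2,\alpha n]$. Use the rates $\theta^0+\eta s$ with $s_0=0$, and put $\mathcal L_0=\{l:5T\le L-l\le6T\}$.

*Condition 1.* We have $T/t_0\ge\alpha\log(2R)/(416c_2^2)$ and $\eta\ge c_1/\sqrt R$. For small enough $c_2$, it follows that $t_0\le\alpha T$ and $e^{-\lfloor T/t_0\rfloor}\le c_0\eta/16$. Lemma 3 then gives $s_zd_{L-l}(z)\ge c_0\eta T/2$.

*Condition 2.* Fix $z\in\mathcal Z$ and a neighbor $y\in\{z-1,z+1\}$ with $|y|<2r$. On the lane, $|\Phi(Y_t)-y|$ has drift between 1 and 2 at $y$, and drift zero elsewhere.

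Start from $1$ or $-1$, where this process is at most $\alpha n$. By (3), its value at time $\zeta\wedge t_0$ is at least $(1-\alpha)n$ with probability at least $1-2\alpha$. The expected number of visits to $y$ before that time is therefore at least

$$\tfrac12\big((1-2\alpha)(1-\alpha)-\alpha\big)n\ge n/4.$$

Hence $\mathbb P(\zeta\le t_0,\ Y_\zeta=z)\ge qn/8\ge c/K$.

Consider the paths that leave 0 within $T$ steps, enter $z$ as their next trap within $t_0$ more steps, and stay there until slot $l\ge2T$. The probabilities of the first two stages do not depend on $s$, and together they have mass at least $c/K$. For every $s$, the last stage has probability at least $(1-2\theta_*/T)^L\ge e^{-64\theta_*}$. This proves condition 2.

*Divergence.* For any lane state $y'$, the process $|\Phi(Y_t)-y'|$ is a submartingale bounded by $6n$, with drift at least 1 at $y'$. So $y'$ is visited at most $6n$ times in expectation. Thus a round visits $z\ne0$ with probability at most $6nq\le1/n$, and spends at most $L/n$ slots there in expectation.

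The markets $s$ and $s^z$ differ only in row $z$. The divergence between these rows is at most $C\eta^2/T$, because the exit probabilities are of order $1/T$ and differ by $2\eta/T$. By the chain rule, the one-round divergence is at most $C\eta^2/K$.

### Part (c)

By symmetry and monotonicity, it suffices to treat $(u,v)=(3,3)$ and $(4,2)$. By part (a), we may assume that $L$ is large. Partition the integers as follows.

| $(u,v)$ | Traps | Up lane | Down lane |
|---|---|---|---|
| $(3,3)$ | $3\mathbb Z$ | $3\mathbb Z+1$ | $3\mathbb Z-1$ |
| $(4,2)$ | $4\mathbb Z$ | $4\mathbb Z+2$ | $2\mathbb Z+1$ |

Let $\mathcal Z$ be the set of traps in $(0,L/8]$, and put $s_z=0$ at all other traps. In every state, the price *switches* with probability $q=1/(4L)$, as follows.

- From a trap $z$, a switch selects the up or down lane with probability $(1\pm\eta s_z)/2$. The price moves to the nearest state of that lane on the left or on the right, with probabilities that make the mean displacement zero.
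- From a state $y$ of the up lane, a switch leads to the trap $y+2$.
- From a state of the down lane, a switch leads to the unique adjacent trap.

Without a switch, the price stays put in a trap. On a lane, it either stays or advances to the next state of that lane in the lane's direction. Choose the probability of advancing so that the total mean increment is $+1$ on the up lane and $-1$ on the down lane. This probability is $(1-2q)/u$ or $(1\pm q)/v$, respectively, and lies in $[1/5,1-q]$. All moves belong to $[-v,u]$.

*Condition 1.* The switch indicators are independent Bernoulli variables. Start at $z\in\mathcal Z$, and split the mean of $Y_{t+1}-Y_t$ according to the number of switches in the first $t<L$ steps. An even number contributes zero. One switch contributes $\eta s_z\,tq(1-q)^{t-1}$. Three or more contribute at most $\eta(tq)^3/6$ in absolute value, because every choice of lane has bias at most $\eta$. Since $tq\le1/4$,

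$$s_zd_k(z)\ge\frac\eta2\sum_{t<k}tq.$$

This gives condition 1 for $\mathcal L_0=\{l:L/2\le l\le3L/4\}$.

*Condition 2.* With probability at least $c$, the first switch occurs within $L/8$ steps and selects the up lane. With probability at least $3/4$, no switch occurs in the next $\lfloor L/4\rfloor$ steps. Given this, the increments are independent, bounded and of mean at least $0.9$. By Chebyshev's inequality, the price then reaches $z-2$ within these steps with probability at least $1/2$.

On its first arrival at $z-2$, the price switches to $z$ with probability $q$, and then stays until slot $l$ with probability at least $3/4$. These paths have total probability at least $c/L$, and their probabilities do not depend on $s$.

*Divergence.* At most three lane states lead to $z$. During one stay on a lane, the expected time at each of them is at most 5. The expected number of stays is at most $qL\le1$. So $z$ is visited with probability at most $15q$, and the expected time spent there is at most $15qL\le4$. Each slot at $z$ contributes divergence at most $Cq\eta^2$, for a total of at most $C\eta^2/L$. ■

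## Appendix C: Proof of Lemma 4

Rescale so that $D=1$. Let $S=\sum_i\xi_i$, and let $p$ be the probability in the statement. Note that $\mathbb E\xi^2\le\mathbb E|\xi|=d+2m$ and $d\ge-m$.

Suppose first that $|d|\le m$. If $N|d|\le2$, then $d^2\le m|d|\le3m/(N+1)$, which suffices. Otherwise, the event implies $|S-Nd|\ge N|d|/2$. Since $\mathbb E|S-Nd|\le\sqrt{3mN}$, Markov's inequality gives $|d|p\le2\sqrt{3m/N}$.

Suppose now that $d>m$. The event is $S\le-1$, which is impossible for $N=0$. Markov's inequality for $\sum_i\xi_i^-$ gives $p\le Nm$. Also,

$$\mathbb Ee^{-\xi/6}\le1-\frac d6+\frac{\mathbb E\xi^2}{36}\le1-\frac d{12},$$

so $p\le e^{-Nd/12}$. The geometric mean of the two bounds yields

$$dp\le\sqrt{m/N}\cdot Nd\,e^{-Nd/24}\le(24/e)\sqrt{m/N}.$$

Finally, $1/N\le2/(N+1)$ for $N\ge1$. ■

## Appendix D: Proof of Lemma 5

We may assume that $x$ and $y$ lie in one strongly connected component, and restrict $Q$ to it. Increase the diagonal entries to make $Q$ stochastic. This does not decrease $F$, and it preserves the hypothesis. Let $\pi$ be the stationary law, and put

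$$Q_\lambda(a,b)=Q(a,b)e^{\lambda(\Theta(b)-\Theta(a))}.$$

We first show that, for every $f\ge0$,

$$
\langle f,Q_\lambda f\rangle_\pi\le(1+3\lambda^2)\|f\|_\pi^2.\tag{7}
$$

The flow $\pi(a)Q(a,b)$ is a circulation, and hence a nonnegative combination of simple directed cycles. It therefore suffices to prove (7) for the unit flow around one cycle $(x_i)$. With cyclic indices, write

$$f_i=f(x_i),\quad g_i=f_if_{i+1},\quad\varepsilon_i=\lambda(\Theta(x_{i+1})-\Theta(x_i)),$$

and let $A^2=\sum f_i^2$ and $E^2=\sum(f_{i+1}-f_i)^2$. Then $\sum g_i=A^2-E^2/2$ and $0\le g_i\le A^2$. Moreover,

$$\max g-\min g\le\sum_i f_i|f_{i+1}-f_{i-1}|\le2AE.$$

We also have $\sum\varepsilon_i=0$ and $\sum|\varepsilon_i|\le\lambda$. Using $e^\varepsilon\le1+\varepsilon+\varepsilon^2$ for $|\varepsilon|\le1$, we obtain

$$\sum_ie^{\varepsilon_i}g_i\le A^2-\frac{E^2}2+2\lambda AE+\lambda^2A^2\le(1+3\lambda^2)A^2.$$

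This proves (7).

Let $\gamma=1/(1+4\lambda^2)$ and $f=\sum_{t\ge0}\gamma^tQ_\lambda^t\mathbf 1_y$. The series converges because $Q_\lambda$ is similar to $Q$. Take the inner product of $f=\mathbf 1_y+\gamma Q_\lambda f$ with $f$. Then (7) gives $\|f\|_\pi\le5\lambda^{-2}\sqrt{\pi(y)}$. On the other hand, $f(x)\ge\gamma^Le^{\lambda(\Theta(y)-\Theta(x))}F(x,y)$. Hence

$$F(x,y)\le5\lambda^{-2}\sqrt{\pi(y)/\pi(x)}\;e^{4\lambda^2L-\lambda(\Theta(y)-\Theta(x))}.$$

Apply the same bound to $F(y,x)$ with $-\Theta$ in place of $\Theta$, and multiply. ■

## Appendix E: Proof of Lemma 6

*Step 1: A path visits little weight.* Let $U=\{Y_0,\dots,Y_{L-1}\}$. Given $x\in U$, the expected number of visits to $x$ by time $2L-2$ is at least $L\nu(x)$. Summing over $x$ gives $\mathbb E\,\nu(U)\le2$ from every starting state. Thus $\mathbb P(\nu(U)\ge4)\le1/2$.

When the visited weight first reaches 4, it is less than 5. Restarting at that time gives, by induction,

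$$\mathbb P(\nu(U)\ge5j)\le2^{-j}.$$

Take $j=\lceil\log_2(2L^2)\rceil$. Each of the two crossings of a two-way interval $[a,b]$ then occurs together with $\nu(U)<5j$ with probability at least $L^{-2}/2$.

If $\min(u,v)=1$, one of the crossings visits every point of $[a,b]$. So $\nu([a,b])<5j$, which proves the first case. For the second case, we may assume by reflection that $v=2$ and $u\le3$.

*Step 2: Remove random states.* Let $K=\nu((a,b))$. We may assume $K\ge32$. Form $Z\subset(a,b)$ by including each $x$ independently with probability $\nu(x)/2$. Run the two crossing paths independently of each other and of $Z$. Let $\mathcal E$ be the event that both complete their crossings and avoid $Z$.

Since $1-t/2\ge e^{-t}$ on $[0,1]$, the set $Z$ misses any given set of weight at most $10j$ with probability at least $e^{-10j}$. Together with the Chernoff bound, this gives

$$
\mathbb P(\mathcal E)\ge\tfrac14L^{-4}e^{-10j}\ge L^{-C},\qquad\mathbb P(|Z|<K/4)\le e^{-K/16}.\tag{8}
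$$

*Step 3: Cycles pass few removed states.* Fix $Z$ with $|Z|\ge K/4\ge8$. Let $Q$ be the restriction of $P$ to $I\setminus Z$, where $I$ is a finite interval containing all states that the two paths can reach.

The only step that jumps down over $z\in Z$ is $z+1\to z-1$. Every step that jumps up over $z$ has length at most 3, so it has $z-1$ or $z+1$ as an endpoint. Thus an upward and a downward passage over $z$ always share one of these two states.

Split a simple cycle of $Q$ at its minimum and maximum. The two arcs share no other state. Hence any $z\in Z$ between these extremes is adjacent to one of them, and there are at most two such $z$. Each is jumped once in each direction, because the downward step is unique. Therefore

$$\Theta(x):=\tfrac14\,|Z\cap(-\infty,x)|$$

satisfies the hypothesis of Lemma 5.

*Step 4: Apply the round-trip estimate.* Let $z_1=\min Z$ and $z_2=\max Z$, so $z_2-z_1\ge7$. On $\mathcal E$, the upward path visits some $x\in\{z_1\pm1\}$ and later some $y\in\{z_2\pm1\}$. The downward path visits all four of these states, so it visits $y$ and later $x$. By the strong Markov property,

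$$\mathbb P(\mathcal E\mid Z)\le\sum_{x,y}F(x,y)F(y,x),$$

where the sum has at most four terms and $x,y\notin Z$. In each term, $\Theta(y)-\Theta(x)\ge(|Z|-2)/4\ge K/32$. Lemma 5 with $\lambda=\sqrt{(\log L)/L}$, together with (8), now gives

$$L^{-C}\le e^{-K/16}+100L^{10}e^{-\lambda K/16}.$$

Hence $K\le C\sqrt{L\log L}$. The two endpoints add weight at most 2. ■

## Appendix F: Proof of Theorem 2

Let $\mu_l(x)=\mathbb P(M_l=x)$, and let $h_l(x)\ge\mu_l(x)$ be the probability of visiting $x$ by slot $l$, with $h_0=0$. Terms with $h_l(x)=0$ are omitted below. Define the largest expected move against the trend:

$$m(x):=\begin{cases}\max_{k<L}\mathbb E_x(Y_k-x)^-&\text{if }x\ge0,\\ \max_{k<L}\mathbb E_x(Y_k-x)^+&\text{if }x<0.\end{cases}$$

At the start of round $\rho$, the sum $S_l(x)$ contains $N\sim\mathrm{Bin}(\rho-1,h_l(x))$ real samples. By the strong Markov property, given $N$ they are independent copies of $Y_{L-l}-x$ under $\mathbb P_x$. They are also independent of the current round. TREX incurs a loss in (1) only if $d_{L-l}(x)S_l(x)\le0$.

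If $d_{L-l}(x)\ne0$, Hoeffding's inequality shows that the probability of this event decays exponentially in $N$, and hence in $\rho$. There are finitely many pairs $(l,x)$, so the regret is bounded in each fixed market.

For the uniform bounds, apply Lemma 4, with signs reversed when $x<0$. Since $\mathbb E[1/(N+1)]\le1/(\rho h_l(x))$, Jensen's inequality and summation over $\rho$ give

$$
\mathrm{Reg}(R)\le26\sqrt R\,\sum_{l<L}\sum_xw_l\,\mu_l(x)\sqrt{\frac{D\,m(x)}{h_l(x)}}.\tag{9}
$$

We have $m\le D$ and $\sum_x\mu_l(x)/\sqrt{h_l(x)}\le\sum_x\sqrt{\mu_l(x)}\le\sqrt{2D+1}$. This proves the bound $CL^{3/2}\sqrt R$ for all $u,v$.

Now let $(u-1)(v-1)\le2$. A pair with $h_l(x)<L^{-2}$ has $\mu_l(x)/\sqrt{h_l(x)}\le1/L$. Such pairs contribute at most $CL$ to the double sum in (9).

All other pairs have $x\in\mathcal G:=\{x:h_L(x)\ge L^{-2}\}$. Decomposing by the first visit gives

$$\mu_l(x)=\sum_{j\le l}\big(h_j(x)-h_{j-1}(x)\big)P^{l-j}(x,x).$$

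Since $h_l(x)$ is nondecreasing in $l$, Assumption 2 yields

$$\sum_{l<L}\frac{w_l\,\mu_l(x)}{\max\{h_l(x),L^{-2}\}}\le\beta\nu(x)\sum_j\frac{h_j(x)-h_{j-1}(x)}{\max\{h_j(x),L^{-2}\}}\le\beta\nu(x)(1+2\log L).$$

The Cauchy–Schwarz inequality with weights $w_l\mu_l(x)$, whose sum is at most 1, now gives

$$
\mathrm{Reg}(R)\le C\sqrt R\,\Big(L+\Big[L\log L\sum_{x\in\mathcal G}\nu(x)m(x)\Big]^{1/2}\Big).\tag{10}
$$

It remains to bound the last sum. For $0\le x\le D$,

$$m(x)\le\sum_{y=-D}^{x-1}p(x,y),\qquad p(x,y):=\mathbb P_x\big(\min_{t<L}Y_t\le y\big).$$

Fix $y$, and consider the sum of $\nu(x)p(x,y)$ over $x\in\mathcal G$ with $x\ge0$ and $x>y$. The terms with $p(x,y)<L^{-2}$ total at most $(D+1)L^{-2}\le C$. If other terms exist, let $b$ be the largest $x$ among them, and let $a=\max(y,0)$. All these terms have $x\in[a,b]$. The interval $[a,b]$ is two-way, with starting states $0$ and $b$. By Lemma 6, these terms total at most $B_L$.

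Summing over $y$, and treating $x<0$ by reflection, we obtain

$$\sum_{x\in\mathcal G}\nu(x)m(x)\le CLB_L.$$

Substitution in (10) gives $\mathrm{Reg}(R)\le CL\sqrt{RB_L\log L}$, which proves the first two cases. ■

## References

[1] N. Akbarzadeh, C. Tekin, and M. van der Schaar, "Online learning in limit order book trade execution," *IEEE Trans. Signal Process.*, 2018, doi: 10.1109/TSP.2018.2858188.

[2] R. Almgren and N. Chriss, "Optimal execution of portfolio transactions," *J. Risk*, vol. 3, pp. 5–40, 2001.

[3] C. Zhang, Y. Duan, X. Chen, J. Chen, J. Li, and L. Zhao, "Towards generalizable reinforcement learning for trade execution," arXiv:2307.11685, 2023.

[4] S. Christensen, N. Dexheimer, and C. Strauch, "Data-driven optimal stopping: A pure exploration analysis," arXiv:2312.05880, 2023.

[5] D. Maran, D. Salaorni, and M. Restelli, "Learning in Markov decision processes with exogenous dynamics," arXiv:2603.02862, 2026.

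[6] J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright, "Exploiting exogenous structure for sample-efficient reinforcement learning," arXiv:2409.14557, 2024.

[7] H. Liang, J. Cheng, S. R. Sinclair, and Y. Du, "Is pure exploitation sufficient in exogenous MDPs with linear function approximation?" arXiv:2601.20694, 2026.

[8] J. Anselmi, B. Gaujal, and L.-S. Rebuffi, "Reinforcement learning in a birth and death process: Breaking the dependence on the state space," arXiv:2302.10667, 2023.

[9] D. Cheikhi and D. Russo, "On the statistical benefits of temporal difference learning," arXiv:2301.13289, 2023.

[10] S. P. Singh and R. S. Sutton, "Reinforcement learning with replacing eligibility traces," *Mach. Learn.*, vol. 22, pp. 123–158, 1996.

[11] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

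[13] P. Mathieu, "Carne–Varopoulos bounds for centered random walks," *Ann. Probab.*, vol. 34, no. 3, pp. 987–1011, 2006.

[14] W. Hebisch and L. Saloff-Coste, "Gaussian estimates for Markov chains and random walks on groups," *Ann. Probab.*, vol. 21, no. 2, pp. 673–709, 1993.

[15] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, no. 6, pp. 545–550, 1997.
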